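# Committing to Waypoints: Online Optimization Pays Only for the Leading Modes of Prediction Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online convex optimization (OCO) with switching costs when predictions carry correlated noise. For general convex costs, the best known guarantee is that of Committed Horizon Control (CHC), which pays for the total variance of the prediction errors. We show that, for $n$-dimensional actions and Gaussian noise, an algorithm need only pay for the $n$ largest eigenvalues of the error covariance at each time scale. No curvature or smoothness in the action is required. The algorithm, Waypoint Horizon Control (WHC), fixes a few actions far in advance and fills in the others as predictions improve. Its advantage over the CHC bound grows polynomially with the dimension of the predictions and, for seasonal noise, with the period. For every eigenvalue profile, the new bound is optimal up to a factor logarithmic in the prediction window. For seasonal random walks and Lipschitz costs, it is optimal up to absolute constants in every dimension. When the noise is only uncorrelated, WHC still lowers both constants in the CHC bound.

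## 1. INTRODUCTION

In online convex optimization (OCO), a decision maker repeatedly picks an action from a convex set and is then charged a convex cost. Applications such as load balancing and cloud provisioning [6, 10] add two features. Changing the action incurs a *switching cost*, so it pays to plan ahead. Plans rest on *noisy predictions*, so it also pays to decide late.

**Where things stand.** Chen, Comden, Liu, Gandhi and Wierman [5] quantified this tension with Committed Horizon Control (CHC). Their Theorem 1 states that, at commitment level $v$,

$$\mathbb E\,\mathrm{cost}(CHC)-\mathbb E\,\mathrm{cost}(OPT)\le \frac{2T\beta D}{v}+\frac{2GT}{v}\sum_{k=0}^{v-1}\|f_k\|^\alpha. \tag{1}$$

Here $\beta D$ bounds the cost of one switch, $G$ and $\alpha$ describe the sensitivity of the cost to the predicted parameter, and $\|f_k\|^2$ is the total variance of a $(k+1)$-step prediction error. To our knowledge, (1) is still the best guarantee in this model. Later results assume more about the costs or the predictions, or use other measures of difficulty (Section 3.1).

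Bound (1) charges for every direction in which the errors vary. Yet one action has only $n$ coordinates, so one may hope that fixing it early forfeits only about $n$ directions. A block of $v$ committed actions has $nv$ coordinates, which suggests committing more sparsely.

**Contributions of this paper.** We introduce **Waypoint Horizon Control** (WHC), which commits on several time scales at once, and we prove the following.

- For Gaussian noise, the total variance in (1) can be replaced by the leading $n$ eigenvalues of the error covariance, summed over time scales (Theorem 1).
- The gain is unbounded. For isotropic $m$-dimensional noise with summable correlations and $n\le m$, the noise term falls by a factor of order $(m/n)^{\alpha/2}$. For seasonal noise of period $L$, the bound can fall by order $L^{1/3}$ even when $n=m=1$ (Corollaries 2 and 3).
- A related bound holds for bounded independent noise (Theorem 4). Under the hypotheses of (1) alone, its constants $2$ and $2$ improve to $1$ and $2^{\alpha/2}$ (Theorem 5).
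- Lower bounds for all online algorithms match Theorem 1 up to a logarithm for every eigenvalue profile, and up to absolute constants for seasonal noise (Theorems 6 and 7).

The improvements in order use independent noise with a known law, which (1) does not need. Section 4 shows that Theorem 1 is false under second-moment assumptions alone.

## 2. PROBLEM FORMULATION

We use the model of [5].

### 2.1 OCO with switching costs

The action space $F\subset\mathbb R^n$ is compact and convex, contains $x_0=0$, and has diameter at most $D$ in a norm $\|\cdot\|$. Actions $x_1,\dots,x_T\in F$ cost

$$\sum_{t=1}^T \big(h(x_t,y_t)+\beta\|x_t-x_{t-1}\|\big),\qquad y_t\in\mathbb R^m.$$

The known function $h\ge0$ is convex and continuous in $x$. For some $\alpha\in(0,1]$ it satisfies

$$|h(x,y)-h(x,y')|\le G\|y-y'\|_2^\alpha\quad\text{for all }x,y,y'. \tag{2}$$

Convexity in $y$ is also assumed in [5]. The proof of (1) does not use it, and for $\alpha<1$ it would make $h$ constant in $y$. We omit it in both our upper and our lower bounds.

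### 2.2 Modeling prediction noise

Following [4], the prediction $y_{t|\tau}$ of $y_t$ made at time $\tau$ satisfies

$$y_t-y_{t|\tau}=\sum_{s=\tau+1}^t f(t-s)e(s),\qquad f(0)=I.$$

The $e(s)$ are centered and uncorrelated, with positive definite covariance $R_e$. We write $\sigma^2=\operatorname{tr}R_e$. The noise is *Gaussian* if the $e(s)$ are independent $N(0,R_e)$ vectors.

Let $\delta=(y_{\tau+k}-y_{\tau+k|\tau})_{k=1}^u\in\mathbb R^{mu}$ collect the errors over $u$ rounds. Its covariance $\Sigma_u$ does not depend on $\tau$. The quantities in (1) are $\|f_k\|^2=\mathbb E\|\delta_{k+1}\|_2^2$, so

$$\operatorname{tr}\Sigma_u=\sum_{k<u}\|f_k\|^2.$$

We write $\Lambda_d(\Sigma)$ for the sum of the $d$ largest eigenvalues of $\Sigma$, or for its trace if there are fewer than $d$. By interlacing, $\Lambda_d(\Sigma_u)$ is nondecreasing in $u$.

### 2.3 The competitive difference

An algorithm with prediction window $w\le T$ chooses $x_{\tau+1}$ from the past and from $y_{\tau+1|\tau},\dots,y_{\tau+w|\tau}$. The offline optimum $OPT$ knows $y_1,\dots,y_T$. With $\hat y_t=y_{t|0}$, the *competitive difference* is

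$$\Delta(ALG)=\sup_{\hat y}\ \mathbb E\,[\mathrm{cost}(ALG)-\mathrm{cost}(OPT)].$$

## 3. ALGORITHM DESIGN

### 3.1 Earlier algorithms

Receding Horizon Control optimizes against the current predictions and executes one step. Averaging Fixed Horizon Control [10] averages $w$ staggered controllers, each of which executes a whole plan. It was analyzed under noise for least-squares costs in [4]. CHC [5] averages $v$ controllers that execute $v$ steps each, and so contains both.

Li, Qu and Li [9] and Li and Li [8] later obtained bounds with exponential decay, for exact and noisy predictions respectively. They need strongly convex stage costs and smooth switching costs, which excludes norms. Lin, Goel and Wierman [11] bound the competitive ratio under exact predictions and a growth condition. Zhang et al. [15] give optimal dynamic regret in terms of path length, with at most the current cost known.

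Two earlier designs are close to ours. Synchronized Fixed Horizon Control [11] pins the end of each plan to a minimizer of the stage cost. Goel, Chen and Wierman [7] separate a fast controller from a slow one. Our pinned points are nested across many scales, and each is chosen by a stochastic program.

### 3.2 A class of waypoint algorithms

A *schedule* is a list of integers $1=v_0\le v_1\le\dots\le v_J=v\le w$, with $J\ge1$, each dividing the next. The *flat* schedule has $J=1$. The *dyadic* schedule has $(v_1,\dots,v_J)=(1,2,4,\dots,v)$.

Cutting $\{1,\dots,T\}$ after each multiple of $v_j$ gives the *level-$j$ blocks*. The *children* of a level-$j$ block are the level-$(j-1)$ blocks inside it. For a block $I=(a,b]$, let

$$W_I(p,q)=\min\Big\{\sum_{t\in I}\big(h(x_t,y_t)+\beta\|x_t-x_{t-1}\|\big):\ x_t\in F,\ x_a=p,\ x_b=q\Big\}.$$

This is the hindsight cost of crossing $I$ from $p$ to $q$.

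The *waypoints* of a level-$j$ block $I$, for $j\ge1$, are the actions at the right ends of its children. When $j<J$ we exclude the right end of $I$ itself, which is fixed at a higher level. Thus $I$ has at most $b_j=v_j/v_{j-1}$ waypoints.

For a vector $p$ of waypoints, let $g_I(p)$ be the sum of $W_{I'}$ over the children $I'$ of $I$. The endpoints in this sum are given by $p$ and by the actions already fixed.

**Algorithm 1 (Waypoint Horizon Control).** *At each time $\tau=0,\dots,T-1$, go through the levels $j=J,\dots,1$ for which $v_j$ divides $\tau$. For the level-$j$ block $I=(\tau,b]$, fix its waypoints at*

$$p_I\in\arg\min_p\ \mathbb E\,[g_I(p)\mid\text{information at time }\tau].$$

*Then play $x_{\tau+1}$, which is now fixed.*

Ties are broken by least Euclidean norm. Each step is a convex two-stage stochastic program that uses only predictions inside the window. For Gaussian noise it is determined by $f$ and $R_e$. Under the dyadic schedule, only an $O(1/u)$ fraction of the actions are fixed $u$ or more rounds ahead.

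## 4. AVERAGE-CASE ANALYSIS

We state the main result and then specialize it to several forms of noise. Proofs are in the appendix.

**Theorem 1.** *For Gaussian noise and any schedule,*

$$\Delta(WHC)\le\frac{T\beta D}{v}+6G(T+v)\sum_{j=1}^J\left(\frac{\Lambda_{nb_j}(\Sigma_{v_j})}{v_j}\right)^{\alpha/2}. \tag{3}$$

*In particular, for the dyadic schedule,*

$$\Delta(WHC)\le\frac{T\beta D}{v}+9G(T+v)\sum_{u=1,2,4,\dots,v}\left(\frac{\Lambda_n(\Sigma_u)}{u}\right)^{\alpha/2}. \tag{4}$$

Bound (1) involves the variances that make up the whole trace of $\Sigma_v$. Bound (4) keeps $n$ of the $mu$ eigenvalues at each scale $u$. The discarded eigenvalues may come from many coordinates or from many times, and the next two cases illustrate each source.

**Summable correlation.** This case covers i.i.d., short range and exponentially decaying noise.

**Corollary 2.** *Let the noise be Gaussian with $\Gamma=\sum_k\|f(k)\|_{\rm op}<\infty$. Then dyadic WHC with $w/2<v\le w$ satisfies*

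$$\frac{\Delta(WHC)}{T}\le\frac{2\beta D}{w}+\frac{18\,G}{1-2^{-\alpha/2}}\big(\Gamma^2\,n\,\lambda_{\max}(R_e)\big)^{\alpha/2}.$$

For $R_e=\sigma^2I/m$, the noise term has order $G\sigma^\alpha(n/m)^{\alpha/2}$. In (1) it is at least $2G\sigma^\alpha$ per round.

CHC itself can pay the larger amount. Take i.i.d. Gaussian errors with this covariance, $\hat y=0$, $F=[0,1]$ and

$$h(x,y)=G\big((1-x)\|y\|_2+x\sigma/2\big).$$

All predictions are zero, so CHC stays at $x=0$ for every $v$. Since $\mathbb E\|e(t)\|_2\ge\sigma\sqrt{2/\pi}$, comparison with the constant action $1$ gives $\Delta(CHC)\ge G\sigma T/4-\beta D$.

**Seasonal and long range correlation.** Call the noise *$L$-seasonal* if it is Gaussian with $R_e=\sigma^2I/m$, and $f(k)=I$ when $L$ divides $k$ and $f(k)=0$ otherwise. These are the errors of forecasting a seasonal random walk from its last period. The case $L=1$ is an instance of the long range correlation of [5]. Put $\kappa=\min\{n/m,L\}$ and

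$$\Psi_{\rm seas}=\frac{\beta D}{w}+G\sigma\sqrt{\min\{\kappa,1\}}+\left(\frac{\beta D\,G^2\sigma^2\kappa}{L^2}\right)^{1/3}. \tag{5}$$

**Corollary 3.** *For $L$-seasonal noise and $\alpha=1$, some schedule gives $\Delta(WHC)\le CT\Psi_{\rm seas}$, where $C$ is an absolute constant.*

Here $\|f_k\|^2=\sigma^2(1+\lfloor k/L\rfloor)$. So the best choice of $v$ in (1) gives, per round, the order of (5) with $\kappa$ replaced by $L$. For example, let $n=m=1$, $\beta D=G\sigma L^2$ and $w\ge L^2$. Then (1) gives order $G\sigma L^{1/3}$ per round, while WHC achieves $O(G\sigma)$.

**Bounded noise.** The Gaussian assumption in Theorem 1 cannot simply be deleted. Let the errors be i.i.d., equal to $0$ with probability $1/2$ and otherwise uniform on the sphere of radius $\sqrt2\sigma$. Take $\hat y=0$, $F=[0,\eta]$ and $h(x,y)=G\big|\sqrt2\sigma x/\eta-\|y\|_2\big|$.

Then $R_e=\sigma^2I/m$, yet every online algorithm pays at least $G\sigma/\sqrt2$ per round in expectation, and $OPT$ pays at most $\beta\eta$. The gain across coordinates is therefore lost. The gain across time survives.

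**Theorem 4.** *If the $e(s)$ are independent and $\|e(s)\|_2\le\epsilon$, then dyadic WHC satisfies*

$$\Delta(WHC)\le\frac{T\beta D}{v}+12\,G\epsilon^\alpha\sqrt n\,(T+v)\sum_{k=0}^{v-1}\frac{\|f(k)\|_{\rm op}^\alpha}{\sqrt{k+1}}.$$

For the scalar seasonal filter with $n=\alpha=1$, the noise term is $O(G\epsilon(1+\sqrt v/L))$ per round, as in the Gaussian case.

**Uncorrelated noise.** Finally, we return to the hypotheses of (1).

**Theorem 5.** *For any noise as in Section 2.2 and any $v\le w$, flat WHC satisfies*

$$\Delta(WHC)\le\frac{T\beta D}{v}+\frac{2^{\alpha/2}GT}{v}\sum_{k=0}^{v-1}\|f_k\|^\alpha.$$

*So does a deterministic variant that knows nothing about the noise except the numbers $\|f_k\|$.*

Hence the best WHC guarantee is strictly smaller than the best guarantee in (1) for all positive values of the parameters.

## 5. LOWER BOUNDS

Fix $n,w,\beta,D,G,\alpha$ and a class $\mathcal C$ of noise models. Define

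$$\rho_T(\mathcal C)=\frac1T\,\sup\ \inf_{ALG}\Delta(ALG).$$

The supremum is over all $F$, norms and $h$ allowed by Section 2.1, and over all noise models in $\mathcal C$. The algorithm may be randomized and may know all of these. Below, $c$ and $C$ denote positive absolute constants.

Our first result shows that (4) is nearly the best possible bound in terms of the quantities it involves.

**Theorem 6.** *Let $\psi:\{1,2,\dots\}\to(0,\infty)$ be nondecreasing. Let $\mathcal C_\psi$ consist of the Gaussian models with $\Lambda_n(\Sigma_u)\le\psi(u)$ for all $u$, and put*

$$\Psi=\min_{1\le v\le w}\left\{\frac{\beta D}{v}+G\max_{1\le u\le v}\Big(\frac{\psi(u)}{u}\Big)^{\alpha/2}\right\}.$$

*Then $c\Psi\le\rho_T(\mathcal C_\psi)\le C\Psi\log(2w)$ for all sufficiently large $T$.*

If $\psi(u)=\psi(1)u^\gamma$ with $\gamma\ne1$, the sum in (4) is geometric. The logarithm then becomes a constant depending on $\alpha$ and $\gamma$.

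Our second result concerns a single fixed noise model.

**Theorem 7.** *Let $\mathcal C$ consist of one Gaussian model with $R_e=\sigma^2I/m$, and let $T$ be sufficiently large.*

*(i) For every $f$, we have $\rho_T(\mathcal C)\ge c\big(\beta D/w+G\sigma^\alpha\min\{1,n/m\}^{\alpha/2}\big)$.*

*(ii) If the model is $L$-seasonal and $\alpha=1$, then $c\Psi_{\rm seas}\le\rho_T(\mathcal C)\le C\Psi_{\rm seas}$.*

By (i), Corollary 2 is tight for isotropic noise and $n\le m$, up to a factor depending on $\alpha$ and $\Gamma$. Part (ii) gives the minimax rate jointly in $n,m,L,w,\beta D$ and $G\sigma$. This rate reaches that of (1) at $n=mL$.

## 6. CONCLUDING REMARKS

The price of committing early depends on how many coordinates are committed, as well as on how far ahead they lie. WHC commits few coordinates at each time scale, and so pays only for the leading modes of the noise.

We have not closed the logarithmic gap in Theorem 6, and we do not claim that (3) is tight for every individual filter. We have also not studied the running time of the stochastic programs, or the effect of estimating the noise law from data.

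## 7. REFERENCES

[1] A. Akopyan and R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. In *Geometric Aspects of Functional Analysis*, 2020.

[2] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] N. Chen, A. Agarwal, A. Wierman, S. Barman, and L. Andrew. Online convex optimization using predictions. In *Proc. ACM SIGMETRICS*, 2015.

[5] N. Chen, J. Comden, Z. Liu, A. Gandhi, and A. Wierman. Using predictions in online optimization: Looking forward with an eye on the past. In *Proc. ACM SIGMETRICS*, 2016.

[6] J. Comden, S. Yao, N. Chen, H. Xing, and Z. Liu. Online optimization in cloud resource provisioning: Predictions, regrets, and algorithms. *Proc. ACM Meas. Anal. Comput. Syst.*, 2019.

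[7] G. Goel, N. Chen, and A. Wierman. Thinking fast and slow: Optimization decomposition across timescales. In *Proc. IEEE CDC*, 2017.

[8] Y. Li and N. Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. In *Proc. NeurIPS*, 2020.

[9] Y. Li, G. Qu, and N. Li. Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit. *IEEE Trans. Automatic Control*, 2021.

[10] M. Lin, Z. Liu, A. Wierman, and L. Andrew. Online algorithms for geographical load balancing. In *Proc. IGCC*, 2012.

[11] Y. Lin, G. Goel, and A. Wierman. Online optimization with predictions and non-convex losses. *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

[12] G. Minty. On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions. *Bull. Amer. Math. Soc.*, 76, 1970.

[13] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 39, 2014.

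[14] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219.

[15] L. Zhang, L. He, W. Jiang, and S. Lu. Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.

## APPENDIX

## A. PROOFS OF THE UPPER BOUNDS

Call $X$ *$s$-subgaussian* if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. We use two standard facts [3, Chapters 5 and 6].

- An $H$-Lipschitz function of an $N(0,\Sigma)$ vector is $H\sqrt{\lambda_{\max}(\Sigma)}$-subgaussian.
- A function of $u$ independent variables that changes by at most $b$ when one variable changes is $(b\sqrt u/2)$-subgaussian.

### A.1 Proof of Theorem 1

We first split the loss of WHC among the blocks.

**Lemma 8.** *However the waypoints $p_I$ are chosen,*

$$\mathrm{cost}(WHC)-\mathrm{cost}(OPT)\le\frac{T\beta D}{v}+\sum_{j=1}^J\ \sum_{I\text{ of level }j}\big(g_I(p_I)-\min g_I\big).$$

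*Proof.* Let $x_t$ be the actions played. For $I=(a,b]$, set $V_I=W_I(x_a,x_b)$ below level $J$, and $V_I=\min_qW_I(x_a,q)$ at level $J$. Let $\Phi_j$ be the sum of $V_I$ over level $j$. Then $\Phi_0=\mathrm{cost}(WHC)$.

For a block of level $j\ge1$, we have $\min g_I=V_I$, while $g_I(p_I)$ is the sum of $V_{I'}$ over its children. So the inner sum in the lemma equals $\Phi_{j-1}-\Phi_j$, and the double sum equals $\Phi_0-\Phi_J$.

Let $x^*$ be the actions of $OPT$. On a level-$J$ block, following $x^*$ from the starting point $x_a$ costs at most $\beta\|x_a-x_a^*\|\le\beta D$ more than $OPT$ pays there. On the first block it costs nothing more. Hence $\Phi_J\le\mathrm{cost}(OPT)+(\lceil T/v\rceil-1)\beta D$. ∎

For a random function $g$, define

$$\mathrm{gap}(g)=\min_p\mathbb E\,g(p)-\mathbb E\min_p g(p).$$

This is the expected value of perfect information. Russo and Zou [14, Proposition D.2] bound it using the entropy of the minimizer, which may be infinite here. The next lemma uses convexity in its place. The contraction toward the minimizer is borrowed from the analysis of universal portfolios [2].

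**Lemma 9.** *Let $K$ be a compact convex set of dimension at most $d$. Let $g$ be a random continuous convex function on $K$ with $\mathbb E\max|g|<\infty$. If each $g(p)$ is $s$-subgaussian, then*

$$\mathrm{gap}(g)\le s\sqrt{8d\ln2}\le2.36\,s\sqrt d.$$

*Proof.* We may assume that $K$ is not a point. Let $\bar g=\mathbb Eg$. For $\lambda>0$ let $Z_g(\lambda)=\int_Ke^{-\lambda g}$, with Lebesgue measure on the affine hull of $K$.

Let $p^*$ minimize $g$. Restricting the integral to $(K+p^*)/2$ and using convexity gives

$$Z_g(2\lambda)\ge2^{-d}\int_Ke^{-2\lambda g((p+p^*)/2)}\,dp\ge2^{-d}e^{-\lambda\min g}Z_g(\lambda).$$

Therefore

$$\lambda\min g\ge\ln Z_g(\lambda)-\ln Z_g(2\lambda)-d\ln2. \tag{6}$$

Let $\nu$ be the probability measure with density proportional to $e^{-\lambda\bar g}$. By Jensen's inequality,

$$\ln Z_g(\lambda)-\ln Z_{\bar g}(\lambda)\ge-\lambda\int(g-\bar g)\,d\nu.$$

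The right side has mean zero, so $\mathbb E\ln Z_g(\lambda)\ge\ln Z_{\bar g}(\lambda)$. In the other direction,

$$\mathbb E\ln Z_g(2\lambda)\le\ln\mathbb EZ_g(2\lambda)\le2\lambda^2s^2+\ln Z_{\bar g}(2\lambda)\le2\lambda^2s^2-\lambda\min\bar g+\ln Z_{\bar g}(\lambda).$$

When we take expectations in (6), the terms $\ln Z_{\bar g}(\lambda)$ cancel. This leaves $\mathrm{gap}(g)\le2\lambda s^2+d\ln2/\lambda$. Optimize over $\lambda$. ∎

The role of the $d$ leading directions in the next lemma parallels their role in the Gaussian waist inequality [1], which we do not use.

**Lemma 10.** *Let $K$ be as above, with $d\ge1$. Let $g(p,z)$ be continuous and convex in $p$, with $|g(p,z)-g(p,z')|\le H\|z-z'\|_2^\alpha$. If $\delta\sim N(0,\Sigma)$, then*

$$\mathrm{gap}\big(g(\cdot,\delta)\big)\le6H\Lambda_d(\Sigma)^{\alpha/2}.$$

*Proof.* Let $r^2=\Lambda_d(\Sigma)$, which we may assume is positive. Let $P$ project onto $d$ leading eigenvectors, or onto the whole space if there are fewer. Put $\zeta=(I-P)\delta$. Then $\mathbb E\|P\delta\|_2^\alpha\le r^\alpha$, and the covariance of $\zeta$ has largest eigenvalue at most $r^2/d$. Define

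$$\tilde g(p,z)=\sup_{z'}\big\{g(p,z')-Hr^{\alpha-1}\|z-z'\|_2\big\}.$$

Terms with $\|z-z'\|_2\ge r$ are at most $g(p,z)$, so the supremum is a maximum over a ball of radius $r$. It follows that $\tilde g$ is continuous and that $g\le\tilde g\le g+Hr^\alpha$. As a supremum, $\tilde g$ is also convex in $p$ and $Hr^{\alpha-1}$-Lipschitz in $z$.

Each $\tilde g(p,\zeta)$ is therefore $(Hr^\alpha/\sqrt d)$-subgaussian. By Lemma 9, $\mathrm{gap}(\tilde g(\cdot,\zeta))\le2.36Hr^\alpha$. Uniformly in $p$,

$$-Hr^\alpha-H\|P\delta\|_2^\alpha\le g(p,\delta)-\tilde g(p,\zeta)\le H\|P\delta\|_2^\alpha.$$

So the gap of $g(\cdot,\delta)$ is larger by at most $3Hr^\alpha$. ∎

Now take a level-$j$ block $I=(\tau,\tau+u]$ and condition on the information at time $\tau$. The predictions and the previously fixed actions become constants. Thus $g_I(p)=g(p,\delta)$, with $\delta\sim N(0,\Sigma_u)$.

The domain of $p$ has dimension at most $nb_j$. The function $g$ is continuous and convex in $p$, because it is a partial minimum of a continuous jointly convex function over a compact convex product set. By (2) and Hölder's inequality,

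$$|g(p,z)-g(p,z')|\le G\sum_{k=1}^u\|z_k-z_k'\|_2^\alpha\le Gu^{1-\alpha/2}\|z-z'\|_2^\alpha. \tag{7}$$

By the choice of $p_I$, the conditional mean of $g_I(p_I)-\min g_I$ is the gap of $g(\cdot,\delta)$. Since $u\le v_j$, Lemma 10 bounds it by $6Gv_j^{1-\alpha/2}\Lambda_{nb_j}(\Sigma_{v_j})^{\alpha/2}$.

Level $j$ has at most $(T+v)/v_j$ blocks, so Lemma 8 gives (3). For (4), use $b_j\le2$, $\Lambda_{2n}\le2\Lambda_n$ and $6\sqrt2<9$. ∎

### A.2 Proofs of Corollaries 2 and 3

The vector $\delta$ is the image of $(e(\tau+1),\dots,e(\tau+u))$ under a block convolution matrix of operator norm at most $\Gamma$. Hence

$$\Lambda_n(\Sigma_u)\le n\Gamma^2\lambda_{\max}(R_e). \tag{8}$$

Corollary 2 follows from (4), the bound $T+v\le2T$ and a geometric sum.

For seasonal noise, group the entries of $\delta$ by coordinate and by time modulo $L$. This gives at most $mL$ independent random walks. Each has at most $q=\lceil u/L\rceil$ steps, so its covariance has trace at most $\sigma^2q^2/m$. The top $2n$ eigenvalues come from at most $\min\{2n,mL\}$ walks. Therefore

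$$\big(\Lambda_{2n}(\Sigma_u)/u\big)^{1/2}\le\sigma\sqrt{2\kappa}\,\big(u^{-1/2}+u^{1/2}/L\big). \tag{9}$$

Let $v$ be a power of two. Let $v_1$ be the largest power of two not exceeding $\min\{v,\max\{\kappa,1\}\}$, and double at each later level.

The first summand in (3) is at most $\sigma\sqrt{\min\{\kappa,1\}}$. Indeed, if $\kappa\le1$, then $v_1=1$ and $\Lambda_n(R_e)=\kappa\sigma^2$. If $\kappa>1$, then $v_1\le L$ and $\operatorname{tr}\Sigma_{v_1}=v_1\sigma^2$.

All later levels have length greater than $\max\{\kappa,1\}$. Summing (9) over them gives

$$\frac{\Delta(WHC)}T\le\frac{\beta D}{v}+CG\sigma\Big(\sqrt{\min\{\kappa,1\}}+\frac{\sqrt{\kappa v}}{L}\Big).$$

Set

$$v^\circ=\big(\beta DL/(G\sigma\sqrt\kappa)\big)^{2/3}. \tag{10}$$

Both $\beta D/v^\circ$ and $G\sigma\sqrt{\kappa v^\circ}/L$ equal the third term of (5). If $v^\circ\ge1$, take $v$ to be the largest power of two not exceeding $\min\{v^\circ,w\}$. Otherwise take $v=1$ and use $\beta D<G\sigma\sqrt\kappa/L\le G\sigma\sqrt{\min\{\kappa,1\}}$. This proves Corollary 3. ∎

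### A.3 Proof of Theorem 4

Let $\Theta_u=\sum_{k<u}\|f(k)\|_{\rm op}^\alpha$, and consider a block at a level with $v_j=u$. Condition on the information at its start. By the first inequality in (7), changing one $e(s)$ in the block changes $g_I(p)$ by at most $G(2\epsilon)^\alpha\Theta_u$. Hence $g_I(p)$ is $G\epsilon^\alpha\sqrt u\,\Theta_u$-subgaussian.

Lemma 9 with $d=2n$ bounds the gap by $3.34\,G\epsilon^\alpha\sqrt{nu}\,\Theta_u$. The level has at most $(T+v)/u$ blocks, and

$$\sum_{u=1,2,4,\dots,v}\frac{\Theta_u}{\sqrt u}\le\frac1{1-2^{-1/2}}\sum_{k<v}\frac{\|f(k)\|_{\rm op}^\alpha}{\sqrt{k+1}}.$$

Since $3.34/(1-2^{-1/2})<12$, Lemma 8 completes the proof. ∎

### A.4 Proof of Theorem 5

The argument combines an independent copy of the noise, as in posterior sampling [13], with a minimax step of the kind used for extension theorems [12].

For a block of length $u$, write $g_I(p)=g(p,\delta)$ as above, and let $g^*(z)=\min_pg(p,z)$. With $r_k=\|f_{k-1}\|>0$, put

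$$\pi(z)=2^{\alpha/2}G\sum_{k=1}^ur_k^\alpha\Big(1-\frac\alpha2+\frac{\alpha\|z_k\|_2^2}{2r_k^2}\Big).$$

We claim that some $p$ satisfies

$$g(p,z)-g^*(z)\le\pi(z)\quad\text{for all }z. \tag{11}$$

By compactness, it suffices to satisfy finitely many of these constraints. By the minimax theorem, it then suffices to show that $\min_p\mathbb E[g(p,Z)-g^*(Z)-\pi(Z)]\le0$ for every finitely supported random vector $Z$.

Let $Z'$ be an independent copy of $Z$, and let $p'$ minimize $g(\cdot,Z')$. By (7),

$$\min_p\mathbb E\,g(p,Z)\le\mathbb E\,g(p',Z)\le\mathbb E\,g^*(Z)+G\sum_k\mathbb E\|Z_k-Z'_k\|_2^\alpha.$$

By Jensen's inequality, $\mathbb E\|Z_k-Z'_k\|_2^\alpha\le(2\mathbb E\|Z_k\|_2^2)^{\alpha/2}$. Apply the tangent bound $s^{\alpha/2}\le1-\alpha/2+\alpha s/2$ with $s=\mathbb E\|Z_k\|_2^2/r_k^2$. The last term in the display is then at most $\mathbb E\pi(Z)$, which proves the claim.

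The variant plays the least-norm $p$ satisfying (11). Its expected loss on the block is at most $\mathbb E\pi(\delta)=2^{\alpha/2}G\sum_{k<u}\|f_k\|^\alpha$. The same bound holds for flat WHC, because it minimizes the conditional expected loss.

Since $\|f_k\|$ is nondecreasing, a short final block costs no more per round than a full one. Lemma 8 finishes the proof. ∎

## B. PROOFS OF THE LOWER BOUNDS

### B.1 Two reductions

Let $\xi_t=y_t-\hat y_t$. When the algorithm chooses $x_{\tau+1}$, we reveal $e(1),\dots,e(\tau)$ and $\hat y_1,\dots,\hat y_{\tau+w}$. These determine everything it would otherwise see.

**Time-varying costs.** We may use bounded stage costs $c_{t,\theta_t}(x,\xi_t)$ that are continuous and convex in $x$ and satisfy (2). Here $\theta_t=\pm1$ is a sign revealed together with $\hat y_t$.

To see this, add a constant so that the costs lie in $[0,M_0]$. Choose points $y^{t,\theta}\in\mathbb R^m$ at mutual distance at least $2R+(M_0/G)^{1/\alpha}$. Set $\hat y_t=y^{t,\theta_t}$ and

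$$h(x,y)=\max\Big\{0,\ \max_{t,\ \theta,\ \|\xi\|_2\le R}\big[c_{t,\theta}(x,\xi)-G\|y-y^{t,\theta}-\xi\|_2^\alpha\big]\Big\}.$$

This McShane-type extension satisfies Section 2.1 and takes values in $[0,M_0]$. It reproduces the intended costs whenever all $\|\xi_t\|_2\le R$. For fixed $T$, the error in expected costs therefore vanishes as $R\to\infty$, uniformly over algorithms. Drawing the signs at random gives a lower bound on the supremum over $\hat y$.

Our costs will use the functions $\xi\mapsto\sum_{i\le d}x^ia\sin(\xi^i/r)$, with $x\in[0,1]^d$. Between $\xi$ and $\xi'$, such a function changes by at most

$$\min\big\{2da,\ \sqrt d\,a\|\xi-\xi'\|_2/r\big\}\le2^{1-\alpha}da\,(\sqrt d\,r)^{-\alpha}\|\xi-\xi'\|_2^\alpha. \tag{12}$$

**Episodes.** For $d\le n$, take $F=[0,1]^d\times\{0\}^{n-d}$ with norm $(D/d)\|\cdot\|_1$, and set $B=\beta D/d$. The costs will be sums over coordinates, so we describe one coordinate.

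An *episode* consists of $U\ge2$ play rounds followed by one reset round. Play round $t$ costs $z_tx$, where $z_t$ is a bounded random coefficient. The first and last play rounds each cost an additional $B(1-x)$. The reset round costs $2Bx$. Episodes repeat, and any leftover rounds have zero stage cost. Put

$$S=\sum_{t=1}^Uz_t,\qquad S_-=\max\{-S,0\},\qquad M=\max_t\Big|\sum_{s=t}^Uz_s\Big|.$$

Let $\mathcal G$ be the information available when the first action $x_1$ of the episode is chosen, including the algorithm's own randomness.

**Lemma 11.** *Each coordinate and episode contributes at least*

$$\mathbb ES_--\mathbb E\big|\mathbb E[S\mid\mathcal G]\big|-\mathbb E[M\mathbf 1_{M>B}]$$

*to $\mathbb E[\mathrm{cost}(ALG)-\mathrm{cost}(OPT)]$.*

*Proof.* Replacing an action $x$ in a reset round by $0$ saves $2Bx$ and adds at most $2Bx$ of switching cost. So we may assume that both $ALG$ and $OPT$ play $0$ there. The episodes then separate, and each costs

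$$2B+\sum_{t=1}^Uz_tx_t+B\sum_{t=2}^U|x_t-x_{t-1}|.$$

Since $OPT$ minimizes this expression, the difference in each episode is nonnegative. Constant trajectories show that $OPT$ pays at most $2B-S_-$. If $M\le B$, summation by parts shows that $ALG$ pays at least $2B+x_1S$.

The difference is thus at least $(x_1S+S_-)\mathbf 1_{M\le B}$. To finish, use $0\le x_1S+S_-\le M$ and $\mathbb E[x_1S]\ge-\mathbb E|\mathbb E[S\mid\mathcal G]|$. ∎

### B.2 Proof of Theorem 7(i)

*The window term.* Take $d=1$ and $U=w+1$. Let $z_t=0$ for $t\le w$, and let $z_U=B\theta$ for a fresh uniform sign $\theta$. This sign is outside the window when $x_1$ is chosen. Lemma 11 gives $\beta D/2$ per $w+2$ rounds, for any noise model.

*The noise term.* Let $d=\min\{n,m\}$ and $\lambda=\sigma^2/m$. Without episodes, charge $\sum_{i\le d}x^ia\sin Y^i_t$ on $[0,1]^d$ in every round, where

$$Y_t^i=2\xi_t^i/\sqrt\lambda,\qquad a=G(d\lambda)^{\alpha/2}/(2d).$$

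By (12), condition (2) holds. Given the past, $Y_t^i$ is Gaussian with variance $4$. So an online algorithm has expected stage cost at least $-ae^{-2}$ per coordinate.

Unconditionally, $Y_t^i$ is a centered Gaussian with variance at least $4$. The best action in hindsight therefore has expected stage cost

$$-\tfrac a2\,\mathbb E|\sin Y_t^i|\le-\tfrac a2\,\mathbb E\sin^2Y_t^i\le-\tfrac a4(1-e^{-8}).$$

The difference exceeds $0.11a$. Scale the norm so that the diameter is at most $\min\{D,\,0.01da/\beta\}$. After switching costs, the difference per round is still at least $da/10=G(d\lambda)^{\alpha/2}/20$.

The larger of the two lower bounds is at least half their sum. ∎

### B.3 Proof of Theorem 6

For the upper bound, round the minimizing $v$ down to a power of two and apply (4).

For the lower bound, let $N(u)=G(\psi(u)/u)^{\alpha/2}$ and take $m=n$. The i.i.d. model with $R_e=\psi(1)I/n$ belongs to $\mathcal C_\psi$. So Theorem 7(i) gives $\rho_T\ge c\max\{\beta D/w,N(1)\}$. We next show that

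$$\rho_T\ge c\min\{\beta D/u,\,N(u)\}\qquad(2\le u\le w). \tag{13}$$

*The noise model.* Set

$$r^2=\frac{\psi(u)}{4nu},\qquad\lambda=\frac{\psi(1)}{4nu},\qquad R_e=\lambda I.$$

Let $f(0)=I$, let $f(k)=(r/\sqrt{u\lambda})I$ for $u-1\le k\le2u-2$, and let $f(k)=0$ otherwise. For $u'<u$, we have $\Lambda_n(\Sigma_{u'})=n\lambda\le\psi(u')$. For $u'\ge u$, (8) gives

$$\Lambda_n(\Sigma_{u'})\le\big(\sqrt{n\lambda}+r\sqrt{nu}\big)^2\le\psi(u)\le\psi(u').$$

So this model belongs to $\mathcal C_\psi$.

*The costs.* Use episodes with $d=n$ and $U=3u$. For coordinate $i$, let $z_t=0$ in the first $2u$ rounds. In the last $u$ rounds let $z_t=a\sin Y_t$, where

$$Y_t=\xi^i_t/r,\qquad a=\min\{N(u)/(2n),\,B/u\}.$$

By (12), condition (2) holds. The sum $S$ is symmetric and independent of $\mathcal G$, and $M\le au\le B$.

In the last $u$ rounds, $\operatorname{Var}Y_t\le2$ and $\operatorname{Cov}(Y_t,Y_{t'})\ge1-|t-t'|/u$. Centered jointly Gaussian variables satisfy

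$$\mathbb E[\sin Y\sin Y']=e^{-(\operatorname{Var}Y+\operatorname{Var}Y')/2}\sinh\operatorname{Cov}(Y,Y').$$

Summing over pairs gives $\mathbb ES^2\ge\frac23e^{-2}a^2u^2\ge a^2u^2/12$. Hence $\mathbb ES_-=\frac12\mathbb E|S|\ge\mathbb ES^2/(2au)\ge au/24$. Lemma 11 yields $nau/24$ per $3u+1$ rounds, which proves (13).

*Combining the bounds.* Let $\Psi_0$ be the largest of $\beta D/w$, $N(1)$ and the minima in (13). We have shown that $\rho_T\ge c\Psi_0$.

Let $v$ be the largest integer in $[1,w]$ such that $N(u)\le\beta D/u$ for all $2\le u\le v$. Then $\max_{u\le v}N(u)\le\Psi_0$. Either $v=w$ or $N(v+1)>\beta D/(v+1)$, and in both cases $\beta D/v\le2\Psi_0$. Thus $\Psi\le3\Psi_0$. ∎

### B.4 Proof of Theorem 7(ii)

Corollary 3 is the upper bound, and part (i) supplies the first two terms of (5). Recall $v^\circ$ from (10). If $v^\circ<L$, the third term is at most $G\sigma\sqrt{\kappa/L}$, which is at most the second term. So assume $v^\circ\ge L$ and let $q=\lfloor v^\circ/L\rfloor$.

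*The costs.* Put

$$m'=\min\{n,m\},\qquad k=\min\{\lfloor n/m'\rfloor,L\},\qquad d=km',\qquad\ell=\lfloor L/k\rfloor.$$

Then $\kappa m/2\le d\le n$ and $k\ell\ge L/2$.

Each coordinate of $\xi$ interleaves $L$ independent random walks, one for each residue of time modulo $L$. For each of the first $m'$ coordinates, form $k$ disjoint groups of $\ell$ walks. Assign one group to each of the $d$ action coordinates.

Use episodes with $U=11qL$, and set $z_t=0$ in the first $10qL$ rounds. In the remaining rounds, set $z_t=a\sin Y_t$ if a walk of the group moves in round $t$, and $z_t=0$ otherwise. Here $rY_t$ is the position of that walk, and

$$r=\sigma\sqrt{q/m},\qquad a=\min\Big\{\frac{Gr}{\sqrt{m'}},\ \frac{B}{400q\sqrt\ell}\Big\}.$$

In any round, at most $m'$ action coordinates have a sine term, and they use distinct coordinates of $\xi$. So (12) gives (2).

Let $A=aq\sqrt\ell\le B/400$. Write $S=\sum_{j=1}^\ell S_j$, where $S_j$ collects the $q$ terms from walk $j$. The $S_j$ are independent, symmetric and bounded by $aq$. We estimate the three terms of Lemma 11.

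*First term.* Two values $Y,Y'$ appearing in one $S_j$ satisfy $\operatorname{Var}(Y-Y')\le1$ and $\operatorname{Var}(Y+Y')\ge40$. Hence

$$\mathbb E[\sin Y\sin Y']\ge\tfrac12\big(e^{-1/2}-e^{-20}\big)\ge\tfrac14.$$

It follows that $\mathbb ES^2\ge A^2/4$. Independence also gives $\mathbb ES^4\le3A^4$. By symmetry and Hölder's inequality,

$$\mathbb ES_-\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge\frac A{28}.$$

*Second term.* Given $\mathcal G$, each $Y_t$ is Gaussian with variance at least $10$. Thus $|\mathbb E[S_j\mid\mathcal G]|\le aqe^{-5}$. These conditional means are independent and centered, so $\mathbb E|\mathbb E[S\mid\mathcal G]|\le Ae^{-5}$.

*Third term.* Split the last $qL$ play rounds into $q$ periods of length $L$. Within a period, the $\ell$ sine terms come from different walks, so they are independent and centered. By Doob's inequality, their largest absolute tail sum has $L^2$ norm at most $2a\sqrt\ell$. Summing over periods gives $(\mathbb EM^2)^{1/2}\le2A$. Therefore $\mathbb E[M\mathbf 1_{M>B}]\le4A^2/B\le A/100$.

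Since $1/28-e^{-5}-1/100>1/60$, Lemma 11 gives at least $dA/60$ per $11qL+1$ rounds. Moreover,

$$dA=\min\Big\{G\sigma q^{3/2}\sqrt{dk\ell/m},\ \frac{\beta D}{400}\Big\}\ge\min\Big\{\tfrac12G\sigma q^{3/2}\sqrt{\kappa L},\ \frac{\beta D}{400}\Big\}.$$

For large $T$ we obtain

$$\rho_T\ge c\min\Big\{\frac{G\sigma\sqrt{\kappa\,qL}}{L},\ \frac{\beta D}{qL}\Big\}.$$

Because $v^\circ/2\le qL\le v^\circ$, this is at least a constant times the third term of (5). ∎
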